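# A Short Proof of the Additive Learning Bound for Support Vector Machines with Learned Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a classifier with margin $\gamma$ is learned from $n$ examples together with its kernel, which ranges over a bounded family of pseudodimension $d_\phi$. Srebro and Ben-David proved that the estimation error is at most $\sqrt{\tilde{\mathcal O}(d_\phi+1/\gamma^2)/n}$. We give a short proof from first principles. The family is cut into cells on which the Gram matrix is nearly constant, and each cell is handled by the usual Cauchy–Schwarz computation for a single kernel. No nets of predictors, fat-shattering dimension or matrix square roots are needed. The resulting bound is also stronger: its constants are smaller, and its margin term has no logarithmic factors.

## 1 Introduction

A support vector machine (SVM) looks for a large margin linear classifier in the feature space of a kernel. When a suitable kernel is not known in advance, the training data can be used to choose it as well. Srebro and Ben-David [1] showed that, up to logarithmic factors, this choice only *adds* the dimension of the kernel family to the number of examples required. This paper gives a more direct proof of their theorem.

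### 1.1 Learning the Kernel

The learner is given a family $\mathcal K$ of kernels satisfying $K(x,x)\le B$, and may return a predictor of norm at most one under any of them. We write $\mathcal F_{\mathcal K}$ for the class of these predictors, and $\mathrm{est}^\gamma(f)$ for the expected error of $f$ minus its empirical error at margin $\gamma$.

The size of $\mathcal K$ is measured by its pseudodimension $d_\phi$. This is at most $k$ for linear combinations of $k$ base kernels, and at most $\ell(\ell+1)/2$ for Gaussian kernels on $\mathbb R^\ell$ with a learned covariance matrix [1].

### 1.2 Previous Work

The main theorem of Srebro and Ben-David [1, Theorem 2] states that for fixed $\gamma>0$, with probability at least $1-\delta$,

$$
\sup_{f\in\mathcal F_{\mathcal K}}\mathrm{est}^\gamma(f)\le
\sqrt{8\,\frac{2+d_\phi\log\frac{128en^3B}{\gamma^2d_\phi}+256\frac{B}{\gamma^2}\log\frac{\gamma en}{8\sqrt B}\log\frac{128nB}{\gamma^2}-\log\delta}{n}}. \tag{1}
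$$

As usual in such bounds, the three logarithms of ratios are understood to be at least one, and the $d_\phi$ term is zero if $d_\phi=0$. Appendix B shows that some convention of this kind is necessary, and that it affects only degenerate parameters.

Their proof constructs an $l_\infty$ net of $\mathcal F_{\mathcal K}$, and has six ingredients:

1. a description of the predictions on a sample through the square root of the Gram matrix;
2. an operator-norm perturbation inequality for matrix square roots [2, Theorem X.1.1];
3. a bound on the fat-shattering dimension of linear predictors [3];
4. the theorem of Alon *et al.* [4] bounding $l_\infty$ covering numbers by the fat-shattering dimension [3, Theorem 12.8];
5. a bound on covering numbers by the pseudodimension [3, Theorem 12.2];
6. a symmetrization and concentration theorem that turns covering numbers into margin bounds [3, Theorem 10.1].

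The multi-task extension of Pentina and Ben-David [5] follows the same steps. We know of no other proof of an additive bound for general families of finite pseudodimension.

Rademacher averages give a much shorter analysis of a single kernel [6, 7], but for kernel families they have led to bounds in which $1/\gamma^2$ multiplies the complexity of the family. This is so for convex combinations of base kernels [8, 9], and for the pseudodimension bound of Ying and Campbell [10]. An additive Rademacher bound for convex combinations was proposed by Hussain and Shawe-Taylor, but became multiplicative when its proof was corrected [11]. Srebro and Ben-David had identified the obstacle. They suggested, without proof, that it might be avoided by clipping the predictors [1, Section 6].

### 1.3 A Simpler Proof of a Stronger Bound

We prove that, with probability at least $1-\delta$,

$$
\sup_{f\in\mathcal F_{\mathcal K}}\mathrm{est}^\gamma(f)\le
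\sqrt{\frac{8B}{\gamma^2n}}+\sqrt{\frac{2\left(d_\phi\log(2n^3)+\log\frac1\delta\right)}{n}}. \tag{2}
$$

This holds for all values of the parameters (Theorem 2) and implies (1), constants included (Corollary 1).

Ingredients 1–4 are replaced by a single use of Cauchy–Schwarz (Lemma 5) and the contraction inequality. In place of ingredients 5 and 6 we use Sauer's lemma, symmetrization and bounded differences. Each of these four textbook facts is proved in a few lines in Appendix A, so the argument relies on no cited result.

### 1.4 Plan of the Proof

The usual Rademacher argument first removes the margin loss by contraction, at the price of a factor of order $1/\gamma$. Everything paid afterwards, including the choice of kernel, is multiplied by that factor. We therefore pay for the kernel first. We cut $\mathcal K$ into cells, take a union bound over the cells while the loss is still bounded by one, and contract inside each cell.

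This works because a cell never has to be replaced by a representative. If the Gram matrices in a cell agree with one of them entrywise to within $B/n$, then the predictors of *all* its kernels together obey the single-kernel Rademacher bound, with $2B$ in place of $B$ (Section 3). Sauer's lemma shows that $(2n^3)^{d_\phi}$ cells suffice (Section 4).

Several parts of this plan are borrowed. Discretizing Gram matrices by means of the pseudodimension, and keeping the functions clipped, are ideas from [1]. The single-kernel computation is that of Bartlett and Mendelson [7]. Bounding the Rademacher average of a finite union by concentration is also known: we use the exponential-moment form given by Hussain *et al.* [11], and Maurer *et al.* [12] apply the same device to the pieces of a cover in subspace learning. Our contribution is to apply it to cells of kernels before contraction, which removes the need to approximate any predictor.

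## 2 Preliminaries

**Notation:** Logarithms are natural, $B,\gamma>0$ and $0<\delta<1$. The vector $\sigma$ is uniform on $\{\pm1\}^n$ and independent of everything else, and $\mathbf E_\sigma$ averages over $\sigma$ alone. All classes are nonempty, and we make the customary assumption that suprema over them are measurable.

### 2.1 Kernels and Predictors

A *kernel* on $\mathcal X$ is a function $K(u,v)=\langle\phi(u),\phi(v)\rangle$, where $\phi$ maps $\mathcal X$ into a Hilbert space. Its Gram matrix on a sample $\mathbf x=(x_1,\dots,x_n)$ is $K_{\mathbf x}=(K(x_i,x_j))_{i,j}$. The predictors of a kernel, and of a family of kernels, are

$$
\mathcal F_K=\{x\mapsto\langle w,\phi(x)\rangle \mid \|w\|\le1\},\qquad
\mathcal F_{\mathcal K}=\bigcup_{K\in\mathcal K}\mathcal F_K .
$$

The family $\mathcal K$ is *bounded by $B$* if $K(x,x)\le B$ for all $K\in\mathcal K$ and all $x$. By Cauchy–Schwarz, its kernels then take values in $[-B,B]$.

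The training examples $(x_1,y_1),\dots,(x_n,y_n)$ are independent copies of a random pair $(X,Y)\in\mathcal X\times\{\pm1\}$ with an arbitrary distribution. The *estimation error* of $f$ is

$$
\mathrm{est}^\gamma(f)=\Pr(Yf(X)\le0)-\frac{|\{i\mid y_if(x_i)<\gamma\}|}{n}.
$$

### 2.2 Four Elementary Facts

**Fact 1 (symmetrization [13]).** *Let $z,z_1,\dots,z_n$ be i.i.d., let $G$ be a class of $[-1,1]$-valued functions, and let $\lambda>0$. Then*

$$
\mathbf E\exp\Big(\frac\lambda2\sup_{g\in G}\sum_i\big(\mathbf Eg(z)-g(z_i)\big)\Big)\le
\mathbf E\exp\Big(\lambda\sup_{g\in G}\sum_i\sigma_ig(z_i)\Big).
$$

**Fact 2 (contraction [13, 14]).** *If $V\subset\mathbb R^n$ is bounded and $\psi_1,\dots,\psi_n:\mathbb R\to\mathbb R$ are $L$-Lipschitz, then*

$$
\mathbf E_\sigma\sup_{v\in V}\sum_i\sigma_i\psi_i(v_i)\le L\,\mathbf E_\sigma\sup_{v\in V}\sum_i\sigma_iv_i .
$$

**Fact 3 (bounded differences [15]).** *If $Z:\{\pm1\}^n\to\mathbb R$ changes by at most $2$ when one sign is flipped, then $\mathbf E_\sigma e^{\lambda Z}\le\exp(\lambda\,\mathbf E_\sigma Z+n\lambda^2/2)$ for all $\lambda>0$.*

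A set $A\subseteq\{0,1\}^m$ *shatters* a set of coordinates if it realizes every binary pattern on them.

**Fact 4 (Sauer's lemma [16], weak form).** *If $A\subseteq\{0,1\}^m$ shatters no set of more than $d$ coordinates, then $|A|\le(m+1)^d$.*

## 3 Learning Bounds with Cells of Kernels

In this section we bound the estimation error by the number of cells needed to cover the kernel family. The next section counts the cells.

**Definition 1.** *Let $\mathcal K$ be bounded by $B$. A subfamily $\mathcal C\subseteq\mathcal K$ is a **cell** on the sample $\mathbf x=(x_1,\dots,x_n)$ if it contains a kernel $\tilde K$ such that*

$$
|K(x_i,x_j)-\tilde K(x_i,x_j)|\le B/n\qquad\text{for all }K\in\mathcal C\text{ and all }i,j .
$$

**Theorem 1.** *Let $\mathcal K$ be bounded by $B$, and suppose that on every sample of size $n$ it is a union of at most $N$ cells. Then for fixed $\gamma>0$, with probability at least $1-\delta$,*

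$$
\sup_{f\in\mathcal F_{\mathcal K}}\mathrm{est}^\gamma(f)\le\sqrt{\frac{8B}{\gamma^2n}}+\sqrt{\frac{2\log(N/\delta)}{n}} .
$$

We first show that a whole cell costs little more than one kernel.

**Lemma 5.** *If $\mathcal C$ is a cell on $\mathbf x$, then $\ \mathbf E_\sigma\sup_{f\in\mathcal F_{\mathcal C}}\sum_i\sigma_if(x_i)\le\sqrt{2nB}$.*

*Proof.* Let $K\in\mathcal C$ have feature map $\phi$, and let $f\in\mathcal F_K$. Then

$$
\sum_i\sigma_if(x_i)\le\Big\|\sum_i\sigma_i\phi(x_i)\Big\|=\sqrt{\sigma^\top K_{\mathbf x}\sigma}\le\sqrt{\sigma^\top\tilde K_{\mathbf x}\sigma+nB},
$$

by Cauchy–Schwarz and because each of the $n^2$ entries of $K_{\mathbf x}-\tilde K_{\mathbf x}$ has magnitude at most $B/n$. The right-hand side depends on neither $f$ nor $K$. Since $\mathbf E_\sigma\,\sigma^\top\tilde K_{\mathbf x}\sigma=\operatorname{tr}\tilde K_{\mathbf x}\le nB$, Jensen's inequality bounds its mean by $\sqrt{2nB}$. □

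*Proof of Theorem 1.* Let $\psi$ equal $1$ on $(-\infty,0]$, equal $-1$ on $[\gamma,\infty)$, and be linear in between. It is $(2/\gamma)$-Lipschitz, and $\mathbf 1[t\le0]\le\frac{1+\psi(t)}2\le\mathbf 1[t<\gamma]$. Hence $\Delta=\sup_{f\in\mathcal F_{\mathcal K}}\mathrm{est}^\gamma(f)$ satisfies

$$
n\Delta\le\frac12\sup_{f\in\mathcal F_{\mathcal K}}\sum_i\Big(\mathbf E\psi(Yf(X))-\psi(y_if(x_i))\Big). \tag{3}
$$

Fix the training set, and for $\mathcal C\subseteq\mathcal K$ put

$$
Z_{\mathcal C}(\sigma)=\sup_{f\in\mathcal F_{\mathcal C}}\sum_i\sigma_i\psi(y_if(x_i)).
$$

Flipping one sign changes $Z_{\mathcal C}$ by at most $2$, since $|\psi|\le1$. If $\mathcal C$ is a cell, then Fact 2 with $\psi_i(t)=\psi(y_it)$ and Lemma 5 give

$$
\mathbf E_\sigma Z_{\mathcal C}\le\frac2\gamma\sqrt{2nB}=na,\qquad\text{where } a=\sqrt{\frac{8B}{\gamma^2n}} .
$$

Cover $\mathcal K$ by at most $N$ cells, which depend on the sample but not on $\sigma$. Then $Z_{\mathcal K}=\max_{\mathcal C}Z_{\mathcal C}$, so for $\lambda>0$ Fact 3 gives

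$$
\mathbf E_\sigma e^{\lambda Z_{\mathcal K}}\le\sum_{\mathcal C}\mathbf E_\sigma e^{\lambda Z_{\mathcal C}}\le N e^{\lambda na+n\lambda^2/2}. \tag{4}
$$

This holds for every training set. By (3) and Fact 1, $\mathbf Ee^{\lambda n\Delta}\le\mathbf Ee^{\lambda Z_{\mathcal K}}\le Ne^{\lambda na+n\lambda^2/2}$. Markov's inequality now gives $\Pr(\Delta>a+\lambda)\le Ne^{-n\lambda^2/2}$, which equals $\delta$ for $\lambda=\sqrt{2\log(N/\delta)/n}$. □

## 4 Learning Bounds from the Pseudodimension

It remains to count the cells. We use the pseudodimension of a kernel family, as in [1].

**Definition 2.** *The family $\mathcal K$ **pseudo-shatters** the pairs $(u_1,v_1),\dots,(u_s,v_s)$ if there are thresholds $t_1,\dots,t_s$ for which $\big(\mathbf 1[K(u_r,v_r)>t_r]\big)_{r\le s}$ takes all $2^s$ values as $K$ ranges over $\mathcal K$. The **pseudodimension** $d_\phi$ is the largest such $s$.*

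The treatment of ties is immaterial: finitely many kernels witness a shattering, so raising the thresholds slightly removes all ties.

**Lemma 6.** *If $\mathcal K$ is bounded by $B$ and has pseudodimension $d_\phi$, then on every sample of size $n$ it is a union of at most $(2n^3)^{d_\phi}$ cells.*

*Proof.* For each $K\in\mathcal K$, record the answers to the $m=n^2(2n-1)$ questions

$$
\text{“is }K(x_i,x_j)>kB/n\text{?”}\qquad 1\le i,j\le n,\quad k\in\mathbb Z,\ |k|<n .
$$

The thresholds cut $[-B,B]$ into intervals of length $B/n$, so the kernels sharing an answer vector form a cell.

Suppose the answer vectors shatter a set of questions. No two of these questions concern the same pair of points, since a "yes" at the higher threshold would force a "yes" at the lower. Their pairs are thus distinct and pseudo-shattered, so there are at most $d_\phi$ of them. By Fact 4 there are at most $(m+1)^{d_\phi}\le(2n^3)^{d_\phi}$ answer vectors. □

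Substituting Lemma 6 into Theorem 1 proves our main result.

**Theorem 2.** *Let $\mathcal K$ be any kernel family bounded by $B$ with pseudodimension $d_\phi$, and fix $\gamma>0$. With probability at least $1-\delta$ over a training set of size $n$, inequality (2) holds.*

**Corollary 1 (Srebro and Ben-David [1, Theorem 2]).** *Under the same hypotheses, inequality (1) holds with probability at least $1-\delta$.*

*Proof.* If $\gamma>\sqrt B$, no predictor attains margin $\gamma$ at any point, so $\mathrm{est}^\gamma\le0$. If $d_\phi>n$, the right-hand side of (1) exceeds one. So assume $\gamma^2\le B$ and $d_\phi\le n$. The square of the right-hand side of (2) is at most

$$
\frac8n\left(\frac{d_\phi}2\log(2n^3)+\frac{2B}{\gamma^2}+\frac12\log\frac1\delta\right).
$$

Each term is at most its counterpart in (1). For the first, when $d_\phi\ge1$, this is because $\sqrt{2n^3}\le128en^2\le128en^3B/(\gamma^2d_\phi)$. □

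## 5 Conclusion and Discussion

The proof shows why the bound is additive. The number of cells does not depend on the margin, and the cost of one cell does not depend on the pseudodimension. The two meet only as factors in the exponential moment (4), so their contributions add. The $l_\infty$ covering numbers of $\mathcal F_{\mathcal K}$, which are an intermediate step in [1], are neither used nor bounded here.

The argument also confirms the closing suggestion of [1]. Let $\mathcal F^\gamma_{\mathcal K}$ consist of the predictors clipped to $[-\gamma,\gamma]$. Derive (4) with the $(1/\gamma)$-Lipschitz functions $\psi_i(t)=\max(-1,\min(1,t/\gamma))$, so that $na$ becomes $\sqrt{2nB}/\gamma$. Jensen's inequality gives $\mathbf E_\sigma Z_{\mathcal K}\le\sqrt{2nB}/\gamma+(\log N)/\lambda+n\lambda/2$, and optimizing over $\lambda$ yields

$$
\frac1n\,\mathbf E_\sigma\sup_{f\in\mathcal F^\gamma_{\mathcal K}}\sum_i\sigma_if(x_i)\le\frac{\sqrt{2B}+\gamma\sqrt{2\log N}}{\sqrt n}. \tag{5}
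$$

Here $N$ may be taken to be the entrywise covering number of the Gram matrices at scale $B/n$. The bound suggested in [1] is of order $(\sqrt B+\gamma\log N')/\sqrt n$, where $N'$ is the uniform covering number on $2n$ points at scale $4B/n^2$. Since $N\le N'$ for $n\ge4$, it follows from (5).

## A Proofs of the Elementary Facts

These are the standard proofs, included for completeness.

*Proof of Fact 1.* Let $z_1',\dots,z_n'$ be an independent copy of the sample. By Jensen's inequality the left-hand side is at most $\mathbf E\exp\big(\frac\lambda2\sup_g\sum_i(g(z_i')-g(z_i))\big)$. Exchanging $z_i$ with $z_i'$ preserves the joint distribution, so we may multiply the $i$th summand by $\sigma_i$. The supremum is then at most $U+U'$, where $U=\sup_g\sum_i(-\sigma_i)g(z_i)$ and $U'=\sup_g\sum_i\sigma_ig(z_i')$. Both are distributed as $\sup_g\sum_i\sigma_ig(z_i)$, and $e^{\lambda(U+U')/2}\le\frac12(e^{\lambda U}+e^{\lambda U'})$. □

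*Proof of Fact 2.* We replace the functions $\psi_i$ by $t\mapsto Lt$ one at a time. Fix all signs but $\sigma_i$, and let $h(v)$ be the sum of the other $n-1$ terms. The average of the supremum over $\sigma_i$ is

$$
\tfrac12\sup_{u,v\in V}\big[h(u)+h(v)+\psi_i(u_i)-\psi_i(v_i)\big]\le\tfrac12\sup_{u,v\in V}\big[h(u)+h(v)+L|u_i-v_i|\big].
$$

By the symmetry between $u$ and $v$, the absolute value may be dropped. What remains is the same average with $\psi_i(t)$ replaced by $Lt$. □

*Proof of Fact 3.* Write $Z=M+\sigma_nD$, where $M$ and $D$ depend only on the first $n-1$ signs. Then $|D|\le1$, so the average of $e^{\lambda Z}$ over $\sigma_n$ is $e^{\lambda M}\cosh(\lambda D)\le e^{\lambda M+\lambda^2/2}$. Being the average of $Z$ over $\sigma_n$, the function $M$ has the same mean as $Z$ and satisfies the same hypothesis. Induct on $n$. □

*Proof of Fact 4.* If $m=0$ or $d=0$, then $|A|\le1$. Otherwise, let $A_1$ and $A_2$ be the sets of vectors in $\{0,1\}^{m-1}$ with at least one extension in $A$ and with two extensions in $A$, respectively. A set shattered by $A_1$ has size at most $d$. A set shattered by $A_2$ has size at most $d-1$, since $A$ shatters it together with the last coordinate. By induction on $m$, $|A|=|A_1|+|A_2|\le m^d+m^{d-1}\le(m+1)^d$. □

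## B The Range of the Previous Bound

Inequality (1) is printed in [1] with no restriction on the parameters, but it cannot hold literally when its logarithms are allowed to vanish. Let $X$ be uniform on $[0,1]$, let $Y=1$, and let $\mathcal K$ consist of the single kernel $K(u,v)=\mathbf 1[u=v]$. Take $B=1$, $n\ge9$ and $\gamma=8/(en)$. Almost surely, $f=n^{-1/2}\sum_iK(x_i,\cdot)$ has norm one, attains margin $n^{-1/2}\ge\gamma$ on the sample, and vanishes elsewhere. Thus $\mathrm{est}^\gamma(f)=1$, whereas the literal right-hand side of (1) is $\sqrt{8(2-\log\delta)/n}$, which tends to zero.

We therefore replace each of the three logarithms by one whenever it is smaller than one. For $\gamma>\sqrt B$ this is immaterial, as $\mathrm{est}^\gamma\le0$. For $\gamma\le\sqrt B$ it changes (1) only if $B/\gamma^2>n^2/64$ or $d_\phi>128n^3$. In all other cases Corollary 1 is the inequality exactly as printed. Theorem 2 needs no such convention.
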